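# On the Multiple Minima of Projection Pursuit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count and locate the local minima of the leave-one-out kernel criterion by which projection pursuit regression chooses its first direction. The dimension $p$ is fixed, the design density and regression function are smooth, and no single-index model is assumed. For a smooth kernel and a population criterion with nondegenerate critical points, there are two critical window sizes, $n^{-2/5}$ and $n^{-2/3}$. Above the first there are no spurious minima, with probability tending to one. Between the two, minima gather round every critical point, saddles and maxima included. Below the second they cover the sphere. For normal errors we prove laws of large numbers, with exact constants, in the last two regimes. Kernels with corners, such as the Epanechnikov kernel, behave differently. With normal errors and a window $h$ between $n^{-2/5+\eta}$ and $n^{-\eta}$, the expected number of minima is at least of order $h^{-2(p-1)}$.

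*AMS subject classifications.* Primary 62G08; secondary 60G60.

*Key words and phrases.* Kac–Rice formula, kernel method, local minima, orientation, projection pursuit, $U$-process.

## 1. Introduction

Projection pursuit regression exchanges a statistical difficulty for a numerical one. It smooths in only one dimension, but it must find the direction in which to smooth by minimizing a nonconvex random function on a sphere; see Friedman and Stuetzle [5] and Huber [11]. Hall [8] proved that the kernel estimate of the best ridge approximation converges at a one-dimensional rate, whether or not the target is a ridge function. His analysis takes place in a shrinking cone about the best direction. He reported that the estimated criterion $\hat S$ typically has a great many local minima, and more of them when the window is reduced. He counted this against undersmoothing, and suggested that the matter be studied by simulation.

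In this article we give an asymptotic theory of those minima. Let $S$ be the population criterion, and suppose that its critical points are nondegenerate. For a smooth kernel, and under the conditions of Section 2, the results are as follows. The exact constants in the last two rows are established for normal errors.

| Window | Number of local minima of $\hat S$ | Their position |
|---|---|---|
| $h\gg n^{-2/5}$ | the same as for $S$ | one beside each local minimum of $S$ |
| $h\sim\text{const. }n^{-2/5}$ | random, with an unbounded limit law | within $O_p(h)$ of the critical points of $S$ |
| $n^{-2/3}\ll h\ll n^{-2/5}$ | $\sim\text{const. }(nh^{5/2})^{-(p-1)}$ | normal clouds of radius $n^{-1}h^{-3/2}$ about all critical points of $S$ |
| $nh^{3/2}$ has a finite limit | $\sim\text{const. }h^{-(p-1)}$ | the whole sphere |

Thus, for a smooth kernel and a fixed signal, the undersmoothing proposed in [8] creates no spurious minima in large samples. We identify two mechanisms which do create them at ordinary window sizes. One is a weak signal, for which the same theory applies with $n$ replaced by $n$ times the squared amplitude. The other is a corner in the kernel. For the Epanechnikov kernel, normal errors and $h=n^{-1/5}$, the expected number of minima near each nondegenerate critical point of $S$ is at least of order $n^{2(p-1)/5}$.

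Section 2 describes the model. Section 3 expands $\hat S$ over the whole sphere and identifies a Gaussian field which governs its fine structure. The main results are in Section 4, and the proofs are in Section 5.

Later work on this criterion, such as Härdle, Hall and Ichimura [10], Ichimura [12] and Ichimura and Lee [13], concerns the distribution of a consistent minimizer. The closest precedent for our question is Hall and Marron's [9] study of local minima of cross-validation, regarded as a function of the window. Mei, Bai and Montanari [15] match empirical with population critical points for smooth parametric losses, and Theorem 4.1 is a result of that type. Kac–Rice calculations have been made for a Gaussian field in a parabolic well by Fyodorov [6], and for high-dimensional parametric risks by Asgari, Montanari and Saeed [1], among others. These results do not cover a criterion containing a smoother whose window shrinks.

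The importance of a degenerate $U$-statistic at small windows is familiar from Cattaneo, Crump and Jansson [3]; see also Imai and Koike [14]. We adapt from Nazarov and Sodin [16] the device of averaging local counts. Weak convergence to a Gaussian field does not by itself control a diverging number of minima, because very shallow ones might predominate. Lemma 5.1 rules this out.

We treat only the first projection, and only fixed $p\ge2$. For kernels with corners we prove a lower bound on the mean number of minima, not a limit law.

Throughout, $\Omega$ is the unit sphere in $\mathbb R^p$ and $d=p-1$. Gradients in $\theta$ are taken on $\Omega$. For $t$ in the tangent space $\theta^\perp$, put
$$\theta[t]=(\theta+ht)/|\theta+ht|.$$
Nearby tangent spaces are identified by means of a smooth orthonormal frame. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. The letters $c$ and $C$ denote positive constants.

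## 2. The orientation criterion

We observe
$$Y_k=sG(x_k)+\varepsilon_k,\qquad 1\le k\le n.$$
The $x_k$ are independent copies of a vector $X$ with density $f$. The $\varepsilon_k$ are independent and identically distributed, and independent of the $x_k$. They have mean zero, variance $\sigma^2>0$ and all moments finite. The amplitude $s=s(n)\in[0,1]$ converges to a limit $s_0$. The model of [8] is $s=1$, and pure noise is $s=0$.

Let $w$ be the indicator of a set $\mathscr A$, and write $w_k=w(x_k)$. We always assume the following.

**(2.1)** The set $\mathscr A$ is nonempty, bounded, open and convex, with a $C^\infty$ boundary of positive Gaussian curvature. The functions $f$ and $G$ are $C^\infty$. The density $f$ has compact support and is positive on the closure of $\mathscr A$.

**(2.2)** The kernel $K$ is continuous and even, vanishes outside $[-1,1]$, and integrates to 1. For some $\eta>0$, the window satisfies $n^{-1+\eta}\le h\le n^{-\eta}$.

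Call $K$ *smooth* if it is $C^\infty$ on $\mathbb R$. Call it *cornered* if it is $C^\infty$ on $[-1,1]$ and $k_1=-K'(1-)>0$. Kernels of higher order are allowed.

Write $f_\theta$ for the density of $\theta\cdot X$, and put $g_\theta(u)=E\{G(X)\mid\theta\cdot X=u\}$ and $K_h(u)=h^{-1}K(u/h)$. The criteria of [8] are
$$S(\theta)=\int_{\mathscr A}\{G(x)-g_\theta(\theta\cdot x)\}^2f(x)\,dx,\qquad \hat S(\theta)=n^{-1}\sum_kw_k\{Y_k-\hat g_k(\theta)\}^2,$$
where
$$\hat g_k(\theta)=\frac{\sum_{j\ne k}Y_jK_h\{\theta\cdot(x_k-x_j)\}}{\sum_{j\ne k}K_h\{\theta\cdot(x_k-x_j)\}}.$$
Both are even in $\theta$. By (2.1), $f_\theta$ is bounded away from zero near the interval $\theta\cdot\mathscr A$, and $S$ is $C^\infty$. Directions at which a required denominator vanishes are ignored.

Let $N_n(U)$ be the number of strict local minima of $\hat S$ in $U\subseteq\Omega$. We call $S$ *regular* if its Hessian is nonsingular at every critical point. In that case we list the critical points as $\pm\theta_1,\pm\theta_2,\dots$, and write $H_j$ for the Hessian at $\theta_j$.

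## 3. Calculus for the estimated criterion

The behaviour of $\hat S$ is governed by
$$\gamma=ns^2h^{5/2},\qquad\beta=\gamma/h=ns^2h^{3/2}.$$
The first compares the curvature of the signal with that of the noise. The second compares their slopes. For a function $F$ on $\Omega$, put
$$\|F\|_\theta=\sum_{\ell=1}^3\ \sup_{|t|\le1}|\nabla_t^\ell F(\theta[t])|.$$

**THEOREM 3.1.** *Let $K$ be smooth. Then w.o.p. $\hat S$ is $C^\infty$ on $\Omega$ and*
$$nh^{1/2}\hat S(\theta)=T_n+\gamma h^{-2}S(\theta)+Z_n(\theta)+R_n(\theta).\tag{3.1}$$
*Here $T_n$ does not depend on $\theta$, and $Z_n$ is a degenerate $U$-statistic of order two. For every $q$ and some $c>0$,*
$$\sup_{n,\theta}E\|Z_n\|_\theta^q<\infty,\qquad\sup_\theta\|R_n\|_\theta\le(1+\gamma)n^{-c}\quad\text{w.o.p.}\tag{3.2}$$

To describe the limit of $Z_n$, fix $\theta$ and $u\in\theta\cdot\mathscr A$. Under $E_u$, let $X_1,X_2,\varepsilon_1,\varepsilon_2$ be independent, each $X_i$ having the law of $X$ given $\theta\cdot X=u$. Put
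$$w_i=w(X_i),\quad e_i=\varepsilon_i+s_0\{G(X_i)-g_\theta(u)\},\quad a=E_u(w_1),\quad b=E_u(w_1e_1),$$
and define
$$\Phi(v)=\{ae_1e_2+b(e_1+e_2)\}(K*K)(v)-(w_1+w_2)e_1e_2K(v).$$
Let $Z_\theta$ be the centred stationary Gaussian field on $\theta^\perp$ with covariance
$$C_\theta(t)=2\int_{\theta\cdot\mathscr A}E_u\int\Phi(v)\,\Phi\{v+t\cdot(X_1-X_2)\}\,dv\,du.\tag{3.3}$$

By Plancherel's formula, its spectral measure is a weighted mixture of the laws of $y(X_1-X_2)$, $y\in\mathbb R$. It is therefore absolutely continuous, and for smooth $K$ it has all moments. It is nonzero because $K$ and $K*K$ are linearly independent, as their Fourier transforms show.

It follows that $Z_\theta$ is smooth and that $\nabla Z_\theta(0)$ has a nonsingular covariance $\Sigma_\theta$. The Hessian $\nabla^2Z_\theta(0)$ is independent of the gradient and has a nondegenerate normal law on the symmetric matrices. Let $\phi_\theta$ be the $N(0,\Sigma_\theta)$ density, and put
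$$\mu(\theta)=E\big[\det\nabla^2Z_\theta(0)\ \mathbf 1\{\nabla^2Z_\theta(0)\text{ is positive definite}\}\big]>0.$$
Both $\Sigma_\theta$ and $\mu(\theta)$ are continuous in $\theta$, by dominated convergence.

**THEOREM 3.2.** *Let $K$ be smooth. If $\theta^{(n)}\to\theta$, then $t\mapsto Z_n(\theta^{(n)}[t])$ converges in distribution to $Z_\theta$, in $C^3$ on each ball. Convergence holds jointly for finitely many sequences, with independent limits, provided that each two of them satisfy $|\theta^{(n)}\pm\tilde\theta^{(n)}|/h\to\infty$.*

## 4. Properties of the local minima

We begin with the case in which the signal has the greater curvature.

**THEOREM 4.1.** *Let $K$ be smooth and $S$ regular, and suppose $\gamma\to\infty$. With probability tending to one, $\hat S$ has exactly one critical point within distance $h$ of each critical point of $S$, and no others. Corresponding Hessians are nonsingular and have the same signature.*

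For $s=1$ this covers the windows $n^{-1/(2r+1)}$, $r\ge2$, studied in [8]. It also covers the range from $n^{-1/3}$ to $n^{-1/4}$ suggested there for two-stage estimation. No logarithmic margin is needed in the condition on $\gamma$, and the next theorem shows that the condition is sharp.

**THEOREM 4.2.** *Let $K$ be smooth and $S$ regular, and suppose $\gamma\to\gamma_0\in(0,\infty)$. Then $N_n(\Omega)$ converges in distribution to $2\sum_jN^{(j)}$. The $N^{(j)}$ are independent, and $N^{(j)}$ is the number of local minima of*
$$\tfrac12\gamma_0\,t^TH_jt+Z_{\theta_j}(t).$$
*Each $N^{(j)}$ is almost surely finite. Whatever the signature of $H_j$, we have $P(N^{(j)}\ge k)>0$ for every $k$.*

Beyond this point the count diverges, and to first order it is no longer random.

**THEOREM 4.3.** *Let $K$ be smooth and the errors normal, and suppose $\gamma\to0$.*

(a) *Suppose $\beta\to\infty$ and $S$ is regular. If $U_j$ is a sufficiently small fixed ball about $\theta_j$, then*
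$$\gamma^dN_n(U_j)\to\mu(\theta_j)/|\det H_j|$$
*in probability. The empirical distribution of $\beta(\theta-\theta_j)$, taken over the local minima $\theta\in U_j$, converges weakly in probability to $N(0,H_j^{-1}\Sigma_{\theta_j}H_j^{-1})$. The number of minima outside the balls $\pm U_j$ is $o_p(\gamma^{-d})$.*

(b) *Suppose $\beta\to\beta_0\in[0,\infty)$; here $S$ need not be regular. For every continuous $\chi$ on $\Omega$,*
$$h^d\sum_{\text{local minima }\theta}\chi(\theta)\to\int_\Omega\chi(\theta)\,\mu(\theta)\,\phi_\theta\{\beta_0\nabla S(\theta)\}\,d\theta$$
*in probability.*

*Without normality, the limit of $\gamma^dN_n(U_j)$ in* (a)*, and the limit in* (b) *for $\chi\ge0$, remain valid as asymptotic lower bounds in probability.*

The signature of $H_j$ does not enter the count in (a). So a local minimum of $\hat S$ chosen at random has a positive limiting probability of lying beside the *worst* direction, the maximizer of $S$. In (b) the limiting density is positive everywhere.

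At the usual window $h=n^{-1/5}$ we have $\gamma=s^2n^{1/2}$. The number of minima then diverges as soon as $s^2=o(n^{-1/2})$. For pure noise, part (b) applies at every window allowed by (2.2).

Finally we consider cornered kernels. The graph of $\hat S$ now has a crease along each set $\{\theta:\theta\cdot(x_i-x_j)=h\}$, and a minimum may be trapped where $d$ creases meet. Write $y^-=\max(-y,0)$, and define a positive definite form on $\theta^\perp$ by
$$\Gamma_\theta=2k_1\int_{\theta\cdot\mathscr A}f_\theta(u)\,E_u\{(w_1+w_2)(e_1e_2)^-(X_1-X_2)(X_1-X_2)^T\}\,du.$$

**THEOREM 4.4.** *Let $K$ be cornered, the errors normal and $s=1$. Suppose $n^{-2/5+\eta}\le h\le n^{-\eta}$. Let $\theta_0$ be a critical point of $S$ with nonsingular Hessian $H$, of any signature. For every neighbourhood $U$ of $\theta_0$,*
$$\liminf_{n\to\infty}\ h^{2d}\,E\{N_n(U)\}\ \ge\ \det\Gamma_{\theta_0}/|\det H|.$$

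For regular $S$, a smooth kernel with the same window gives no spurious minima, with probability tending to one. In this range of windows, then, smoothing the corners of the kernel removes the difficulty in large samples.

## 5. Proofs for Sections 3 and 4

Put $z_k=(x_k,\varepsilon_k)$ and
$$\delta=(nh)^{-1/2},\qquad\tau=n^{-1}h^{-1/2}=n^{-1/2}\delta,\qquad\omega=\tau/h,\qquad D=h\nabla.$$
Write $Q\prec y$ if the $L^q$ norm satisfies $\|Q\|_q=O(n^\zeta y)$ for all $q$ and all $\zeta>0$, uniformly in $\theta$ and in any indices. This implies $|Q|\le n^\zeta y$ w.o.p. The relation is preserved by maxima over polynomially many indices. If $D^\ell Q\prec y$ for every $\ell$, then Sobolev's inequality on $O(h^{-d})$ balls of radius $h$ gives $\sup_\theta|D^\ell Q|\prec y$.

We use three inequalities, for $q\ge2$. First, for fixed $k$ and $y\ge n^{-1+c}$,
$$\Big\|\sup_u\sum_j(1+|\varepsilon_j|)^k\,\mathbf 1(|\theta\cdot x_j-u|\le y)\Big\|_q\le Cny.\tag{5.1}$$
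This follows from Rosenthal's inequality, with a large exponent, applied to $O(1+y^{-1})$ intervals.

Second, let $\psi$ be a kernel of fixed order which has mean zero in each argument separately. With sums over distinct indices,
$$\Big\|\sum\psi\Big\|_q\le C\Big\|\Big(\sum\psi^2\Big)^{1/2}\Big\|_q.\tag{5.2}$$
This combines randomization with the moment inequality for Rademacher chaos [4, Chapter 3].

Third, let $Q^{(j)}$ be the statistic $Q$ with $z_j$ replaced by an independent copy. Burkholder's inequality gives
$$\|Q-EQ\|_q\le Cn^{1/2}\max_j\|Q-Q^{(j)}\|_q.\tag{5.3}$$

**PROOF OF THEOREM 3.1.** *Step (i): Expansion of the ratio.* For $x\in\mathscr A$ put
$$f_h(x)=EK_h\{\theta\cdot(x-X)\},\qquad g_h(x)=E[G(X)K_h\{\theta\cdot(x-X)\}]/f_h(x).$$
These are smooth in $(\theta,x)$. Together with all derivatives, they differ by $O(h^2)$ from $f_\theta(\theta\cdot x)$ and $g_\theta(\theta\cdot x)$.

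For data points $z,z'$ with responses $Y,Y'$, define $r(z)=Y-sg_h(x)$ and
$$\alpha_1(x;z')=\frac{K_h\{\theta\cdot(x-x')\}\{Y'-sg_h(x)\}}{f_h(x)},\qquad\alpha_2(x;z')=\frac{K_h\{\theta\cdot(x-x')\}}{f_h(x)}-1.$$
Both kernels have mean zero in $z'$. Call a kernel $\alpha$ *local* if, for some $k$ and every $\ell$,
$$|D^\ell\alpha(x;z')|\le C_\ell(1+|\varepsilon'|)^k\,[1+h^{-1}\mathbf 1\{|\theta\cdot(x-x')|\le2h\}].\tag{5.4}$$
The kernels $\alpha_1$ and $\alpha_2$ are local, and so is $h$ times a product of two local kernels.

Let $A_{ik}=(n-1)^{-1}\sum_{j\ne k}\alpha_i(x_k;z_j)$ and $r_k=r(z_k)$. By Rosenthal's inequality, $D^\ell A_{ik}\prec\delta$ when $w_k=1$. Hence w.o.p. $|A_{2k}|\le\frac12$ for all such $k$ and all $\theta$, and $\hat S$ is smooth. Moreover,
$$\hat S=n^{-1}\sum_kw_k\Big(r_k-\frac{A_{1k}}{1+A_{2k}}\Big)^2=n^{-1}\sum_kw_k\{r_k^2-2r_kA_{1k}+(A_{1k}^2+2r_kA_{1k}A_{2k})+\cdots\}.$$
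Since $\delta\le n^{-\eta/2}$, we may stop at a fixed degree in $(A_{1k},A_{2k})$ so that the remainder, and each $D^\ell$ of it, is uniformly $O(\tau\delta)$ w.o.p.

*Step (ii): Bounds for monomials.* Consider a term of degree $m\ge1$,
$$Q=n^{-1}\sum_kw_kr_k^iA_{1k}^{m_1}A_{2k}^{m_2},\qquad i\in\{0,1\},\quad m_1+m_2=m.$$
Replacing $z_j$ alters the $j$th summand by an amount $\prec\delta^m$. By (5.1) and (5.4), the absolute changes in $A_{1k}$ and $A_{2k}$, summed over $k\ne j$, are $\prec1$. The same holds after applying $D^\ell$. So (5.3) gives
$$D^\ell(Q-EQ)\prec n^{-1/2}\delta^{m-1}.\tag{5.5}$$
For $m\ge3$ this is at most $\tau\delta$. For $m=1$ the argument applies to any local kernel, centred or not.

If $m\ge2$, then $EQ$ and all its *unscaled* derivatives are $O(\delta^2)$. To see this, condition on $z_k$ and multiply out the averages. Only patterns in which every index occurs at least twice have nonzero mean. An index occurring $m'$ times contributes $h^{1-m'}$ times a function of $\theta$ with bounded derivatives. This follows from the substitution $\theta\cdot x'=\theta\cdot x_k-hv$, which transfers the dependence on $\theta$ from $K$ to smooth functions. A pattern with $m''\le m/2$ distinct indices therefore contributes $O\{(nh)^{m''-m}\}=O(\delta^2)$.

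*Step (iii): Degree two.* These terms are sums over $k$ and two further indices $j,j'$. The part with $j=j'$ is $\{(n-1)h\}^{-1}$ times a statistic of degree one with a local kernel. By (5.5), its deviation from its mean is $\prec\tau\delta$.

The part with $j\ne j'$ has kernel
$$\chi(z_k,z_j,z_{j'})=w_k\,\alpha_1(x_k;z_j)\{\alpha_1(x_k;z_{j'})+2r_k\alpha_2(x_k;z_{j'})\}.$$
Let $\bar\chi(z_j,z_{j'})$ be its mean over $z_k$. Then $\chi-\bar\chi$ has mean zero in each argument, and $\sum(\chi-\bar\chi)^2\prec n^3h^{-2}$ by (5.1). By (5.2), its contribution to $\hat S$ is $\prec n^{-3/2}h^{-1}=\tau\delta$. Both bounds also hold after applying $D^\ell$.

*Step (iv): Degrees zero and one.* The term of degree zero is $n^{-1}\sum w_k\varepsilon_k^2$ plus an average with mean $s^2\{S+O(h^2)\}$. The centred version of that average has all unscaled derivatives $\prec sn^{-1/2}$.

The term of degree one has mean zero. Its linear projection is $-2n^{-1}\sum_j\lambda(z_j)$, where
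$$\lambda(z')=s\int_{\mathscr A}\{G(x)-g_h(x)\}\,\alpha_1(x;z')f(x)\,dx.$$
Now $D^\ell\lambda(z')$ is a finite sum of terms bounded by $Cs(1+|\varepsilon'|)h^{\ell-i}|I_i(\theta\cdot x')|$, with $0\le i\le\ell$. Here
$$I_i(u)=h^{-1}\int_{\mathscr A}K^{(i)}\{(\theta\cdot x-u)/h\}\,\varphi(x)\,dx,$$
and the functions $\varphi$ have uniformly bounded derivatives. Each $I_i$ is bounded.

The Fourier transform of a smooth density on $\partial\mathscr A$ is $O(|y|^{-(p-1)/2})$, because the curvature does not vanish [17, Chapter VIII, Theorem 1]. The divergence theorem then gives
$$\Big|\int_{\mathscr A}e^{\mathrm iy\cdot x}\varphi(x)\,dx\Big|\le C(1+|y|)^{-3/2}.$$
By Plancherel's formula, for $i\ge1$,
$$\int I_i^2\le C\int\min(h^2y^2,1)(1+|y|)^{-3}dy\le Ch^2\log(1/h).$$

Let $L_n$ be the sum of the centred average and the linear projection. Rosenthal's inequality now yields
$$D^\ell L_n\prec sn^{-1/2}h+n^{-1}=\tau(\gamma^{1/2}h^{1/4}+h^{1/2}),\qquad\ell\ge1.\tag{5.6}$$

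*Step (v): Conclusion.* Let $\psi_\theta(z_1,z_2)$ be the symmetrization of
$$-2\{w_1r_1\alpha_1(x_1;z_2)-\lambda(z_2)\}+\frac{n-2}{n-1}\,\bar\chi(z_1,z_2).$$
It has mean zero in each argument. Put $Z_n=h^{1/2}(n-1)^{-1}\sum_{i\ne j}\psi_\theta(z_i,z_j)$. We have shown that
$$\hat S=n^{-1}\sum_kw_k\varepsilon_k^2+s^2S+B_n+L_n+\tau Z_n+R_n'.\tag{5.7}$$
Here $B_n$ is nonrandom, and it and all its derivatives are $O(s^2h^2+\delta^2)$. For each $\zeta>0$, w.o.p. $|D^\ell R_n'|\le n^\zeta\tau\delta$ uniformly in $\theta$. For $\ell\ge1$ we have $D^\ell B_n/\tau=O(\gamma h+h^{1/2})$. With (5.6), this proves (3.1) and the bound on $R_n$.

Finally,
$$|D^\ell\psi_\theta|\le C_\ell(1+|\varepsilon_1|)(1+|\varepsilon_2|)\,[1+h^{-1}\mathbf 1\{|\theta\cdot(x_1-x_2)|\le2h\}].\tag{5.8}$$
So (5.1) and (5.2) give $\|D^\ell Z_n(\theta)\|_q\le C$ for each $\ell$ and $q$. Sobolev's inequality on a single ball completes the proof. $\square$

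**PROOF OF THEOREM 3.2.** Tightness follows from the moment bounds just obtained.

Every hyperplane meets $\partial\mathscr A$ in a set of zero $d$-dimensional measure. Hence, for continuous $\varphi$, the integral of $w\varphi$ over $\{\theta\cdot x=u\}$ is uniformly continuous in $(\theta,u)$. Put $u=\theta\cdot x_1$ and $v=\theta\cdot(x_1-x_2)/h$, and take $a=b=0$ outside $\theta\cdot\mathscr A$. The definition of $\psi_\theta$ then gives, uniformly,
$$\psi_\theta(z_1,z_2)=\frac{\Phi(v)}{hf_\theta(u)}+(1+|\varepsilon_1|)(1+|\varepsilon_2|)\{O(1)+o(h^{-1})\mathbf 1(|v|\le2)\}.$$
The first term is read as zero when $u$ is not within $h$ of $\theta\cdot\mathscr A$.

Changing $\theta$ to $\theta[t]$ changes a bounded $v$ to $v+t\cdot(x_1-x_2)+o(1)$. Substitute $\theta^{(n)}\cdot x_2=u-hv$ and use dominated convergence. This shows that
$$2hE\big(\psi_{\theta^{(n)}[t]}\,\psi_{\theta^{(n)}[t']}\big)\to C_\theta(t-t'),$$
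so the covariances converge.

For two directions $\theta,\tilde\theta$, the indicators in (5.8) are both nonzero with probability at most $Ch^2/\min|\theta\pm\tilde\theta|$. Therefore the covariances between separated sequences tend to zero.

It remains to prove normality. Let $\Xi$ be $h^{1/2}$ times a fixed linear combination of finitely many kernels $\psi$. If $E\Xi^2\to0$ there is nothing to prove. Otherwise we use [7, Theorem 1]: the $U$-statistic with symmetric degenerate kernel $\Xi$ is asymptotically normal if
$$\{E(\Xi_2^2)+n^{-1}E(\Xi^4)\}/(E\Xi^2)^2\to0,\qquad\Xi_2(z,z')=E\{\Xi(z_1,z)\Xi(z_1,z')\}.$$
By (5.8), $E\Xi^4=O(h^{-1})$. Schur's test, with weight $1+|\varepsilon|$, shows that the integral operator with kernel $\Xi$ has norm $O(h^{1/2})$. Hence $E\Xi_2^2=O(h)$, and the condition holds. $\square$

From now on, write $F_\theta(t)=\tau^{-1}\{\hat S(\theta[t])-\hat S(\theta)\}$.

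**PROOF OF THEOREMS 4.1 AND 4.2.** For $i\ge1$, cover the points whose distance from the critical set of $S$ lies between $ih/2$ and $(i+1)h/2$ by $O(i^{d-1})$ charts $\{\theta[t]:|t|\le1\}$. At these points $|\gamma h^{-2}DS|\ge c\gamma i$, while $DR_n=o(\gamma)$ w.o.p. A critical point of $\hat S$ there forces $\|Z_n\|_\theta\ge c\gamma i/2$ for one of the charts. By (3.2), the probability of a critical point at distance at least $Rh/2$ from the critical set is at most
$$C\sum_{i\ge R}i^{d-1}(\gamma i)^{-q}+o(1),\qquad R=1,2,\dots.\tag{5.9}$$

If $\gamma\to\infty$, this tends to zero with $R=1$. Also $\gamma^{-1}F_{\theta_j}(t)\to\frac12t^TH_jt$ in probability, in $C^2$ on $\{|t|\le2\}$. With probability tending to one, the map $t\mapsto t-(\gamma H_j)^{-1}\nabla F_{\theta_j}(t)$ is then a contraction of this ball into the unit ball. This proves Theorem 4.1.

If $\gamma\to\gamma_0$, then (5.9) is small for large $R$. The same bound applies to the limit fields. By Theorem 3.2, the $F_{\theta_j}$ converge jointly, in $C^2$ on balls, to the stated independent limits, up to additive constants.

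We use the following form of Bulinskaya's lemma [2, Propositions 6.5 and 6.11]. Suppose that a $C^2$ random map from a ball of $\mathbb R^d$ into $\mathbb R^d$ has uniformly bounded one-point densities. Then almost surely it has no degenerate zero and no zero on the boundary. Applied to the gradients of the limit fields, this shows that the number of minima in a ball is almost surely finite and continuous at the limit. Convergence and finiteness follow.

Finally, the support of the law of $Z_\theta$ is the whole of $C^2$ on any ball. For otherwise a nonzero compactly supported distribution would annihilate $Z_\theta$. Its Fourier transform would vanish almost everywhere for the spectral measure, and hence on a set of positive Lebesgue measure. That is impossible for a nonzero entire function. Since the functions with at least $k$ nondegenerate minima inside a ball form a nonempty open set, $P(N^{(j)}\ge k)>0$. $\square$

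Normality enters the remaining proofs through the next lemma.

**LEMMA 5.1.** *Let the errors be normal and $K$ smooth. There is an event $\mathscr X$, depending only on the $x_k$ and holding w.o.p., on which $\hat S$ is smooth and the following is true. For every $k$, all large $n$ and all $\theta$,*
$$\big|E\big[\exp\{\mathrm iy\cdot\nabla\hat S(\theta)/\omega\}\mid x_1,\dots,x_n\big]\big|\le C_k(1+|y|)^{-k}.\tag{5.10}$$
*For cornered $K$, (5.10) holds at each fixed $\theta$ on such an event, with bounds uniform in $\theta$.*

**PROOF.** Let $P$ be the matrix of the leave-one-out smoother, with its $k$th row set to zero when $w_k=0$. Let $W=\operatorname{diag}(w_k)$. For a unit tangent vector $\xi$, the variable $\xi\cdot\nabla\hat S/\omega$ is a quadratic polynomial in the errors. Its quadratic part has matrix
$$\Lambda=h^{1/2}D_\xi\{(I-P)^TW(I-P)\}.$$
With overwhelming probability, all slabs of width $4h$ contain $O(nh)$ design points; apply (5.1) on an $h$-net of directions. Also $|A_{2k}|\le\frac12$ w.o.p. Then $P$ and $D_\xi P$ have bounded absolute row and column sums, so $\|\Lambda\|_{\rm op}\le Ch^{1/2}$.

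We next bound the Hilbert–Schmidt norm from below. When $s=0$, the kernel $\psi_\theta$ has the form $\varepsilon_1\varepsilon_2\psi^0(x_1,x_2)$. Put $\Lambda^0_{ij}=h^{1/2}(n-1)^{-1}D_\xi\psi^0(x_i,x_j)$. For $i\ne j$,
$$\Lambda_{ij}=h^{1/2}D_\xi\Big(-P_{ij}-P_{ji}+\sum_kP_{ki}P_{kj}\Big),\qquad P_{kj}=\frac{w_kK_h\{\theta\cdot(x_k-x_j)\}}{(n-1)f_h(x_k)(1+A_{2k})}\quad(k\ne j).$$
Replace $A_{2k}$ by zero, and then replace the sum over $k$ by its mean given $x_i$ and $x_j$. The result is $\Lambda^0_{ij}$. By Rosenthal's inequality, the error is w.o.p. $O(n^\zeta\delta\tau)$, and it vanishes unless $|\theta\cdot(x_i-x_j)|\le2h$. Hence $\sum_{i\ne j}(\Lambda_{ij}-\Lambda^0_{ij})^2=o(1)$ w.o.p.

The kernel $h(D_\xi\psi^0)^2$ satisfies (5.4). By the argument for (5.5), $\sum_{i\ne j}(\Lambda^0_{ij})^2$ differs from its mean by an amount $\prec n^{-1/2}$. For $x_1,x_2\in\mathscr A$, differentiation under the expectation gives
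$$hD_\xi\psi^0=f_\theta(u)^{-1}(aK*K-2K)'(v)\ \xi\cdot(x_1-x_2)+o(1).$$
The terms containing $\xi\cdot X$ cancel, since the derivative of $K(y)K(y+v)$ in $y$ integrates to zero. Because $K$ and $K*K$ are linearly independent, the mean is bounded away from zero. Thus $\|\Lambda\|^2_{\rm HS}\ge c$ w.o.p.

At fixed $\theta$, these estimates use only a bounded first derivative of $K$. For smooth $K$ they hold simultaneously for all $\theta$, by Sobolev's inequality.

Take $\xi=y/|y|$, and let $l_j$ be the eigenvalues of $\Lambda$. The left side of (5.10) is at most $\prod_j(1+4\sigma^4|y|^2l_j^2)^{-1/4}$. We have $l_j^2\le Ch$ and $\sum l_j^2\ge c$. By concavity of the logarithm, the product is at most $(1+C'h|y|^2)^{-c'/h}$, and (5.10) follows. $\square$

**PROOF OF THEOREM 4.3.** Put $v(\theta)=\beta\nabla S(\theta)$ and
$$m_n=h^{-d}\int_\Omega(1+|v(\theta)|)^{-d-1}d\theta.$$
This is of exact order $\gamma^{-d}$ in case (a) and $h^{-d}$ in case (b). Since $\gamma\to0$, Theorem 3.1 provides an event $\mathscr E$, holding w.o.p., on which
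$$F_\theta(t)=v(\theta)\cdot t+Z_n(\theta[t])-Z_n(\theta)+o(1)\tag{5.11}$$
in $C^3$ on the unit ball, uniformly in $\theta$.

Fix a continuous radial probability density $\rho$ with support inside the open unit ball. Let $M(\theta)=\sum\rho(t)$, summed over the strict local minima $t$ of $F_\theta$. For $\kappa>0$, let $M_\kappa(\theta)$ be the same sum with an additional weight. This weight is 0 when $\det\nabla^2F_\theta(t)\le\kappa$, is 1 when the determinant is at least $2\kappa$, and is linear in between. By the implicit function theorem, $M_\kappa$ is a continuous functional of $F_\theta\in C^2$.

*Step (i): Minima which are not shallow.* Let $Q=2+\|Z_n\|_\theta$. On $\mathscr E$, the Hessian at a minimum counted by $M_\kappa$ has least eigenvalue at least $c\kappa Q^{1-d}$. Two such minima are therefore at distance at least $c\kappa Q^{-d}$. So $M_\kappa$ is bounded by a polynomial in $Q$. It vanishes unless $Q\ge|v(\theta)|$. By (3.2), for all $k\ge1$ and $q$,
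$$E\{M_\kappa(\theta)^k\mathbf 1_{\mathscr E}\}\le C_{\kappa,k,q}(1+|v(\theta)|)^{-q}.\tag{5.12}$$

For the Gaussian field $v\cdot t+Z_\theta(t)$, the weighted Kac–Rice formula [2, Theorem 6.4] shows that $M_\kappa$ has mean $\mu_\kappa(\theta)\phi_\theta(v)$. Here $\mu_\kappa$ is defined like $\mu$ but with the additional weight, so that $0\le\mu-\mu_\kappa\le2\kappa$.

Let $\Omega_R=\{\theta:|v(\theta)|\le R\}$. Choose $b_n\to\infty$ with $b_n^d=o(m_n)$. We claim that
$$E\{M_\kappa(\theta)\mathbf 1_{\mathscr E}\}-\mu_\kappa(\theta)\phi_\theta\{v(\theta)\}\to0,\qquad\operatorname{cov}\{M_\kappa(\theta)\mathbf 1_{\mathscr E},M_\kappa(\tilde\theta)\mathbf 1_{\mathscr E}\}\to0.$$
The first convergence is uniform on $\Omega_R$. The second is uniform over pairs in $\Omega_R$ with $|\theta\pm\tilde\theta|\ge b_nh$. Indeed, any sequence of such points has a subsequence along which the points and their values of $v$ converge. Along it, the claim follows from (5.11), Theorem 3.2 and the uniform integrability supplied by (5.12).

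The volume of $\Omega_R$ is at most $C_Rh^dm_n$. For nonrandom functions with $|\chi_n|\le1$, the variance of $h^{-d}\int_{\Omega_R}\chi_nM_\kappa\mathbf 1_{\mathscr E}$ is therefore $o(m_n^2)+O(b_n^dm_n)=o(m_n^2)$. By (5.12), the complement of $\Omega_R$ contributes at most $C_\kappa m_n/R$ in mean. The same is true of the Gaussian intensity. Letting $R\to\infty$, we obtain
$$h^{-d}\int_\Omega\chi_n\,[M_\kappa-\mu_\kappa\phi_\theta(v)]\,d\theta=o_p(m_n).\tag{5.13}$$

*Step (ii): Shallow minima.* Condition on a design in $\mathscr X$. By Lemma 5.1, $\nabla F_\theta(t)$ has a density $\pi_t$ which is bounded and Lipschitz, with uniform constants. By Bulinskaya's lemma, there are almost surely no degenerate critical points.

Let $V_y$ be the volume of a $d$-dimensional ball of radius $y$. By the inverse function theorem, the number of critical points in the open unit ball with $|\det\nabla^2F_\theta|<2\kappa$ is at most
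$$\liminf_{y\to0}\ \frac{2\kappa}{V_y}\int_{|t|<1}\mathbf 1\{|\nabla F_\theta(t)|<y\}\,dt.$$
By Fatou's lemma, its conditional mean is at most $2\kappa\int\pi_t(0)\,dt$.

The Lipschitz bound gives $\pi_t\ge\frac12\pi_t(0)$ on a ball of radius $c\pi_t(0)\le1$. Hence
$$\pi_t(0)\le C\,P\{|\nabla F_\theta(t)|\le1\mid x_1,\dots,x_n\}^{1/(d+1)}.$$
By (5.11) and (3.2), the unconditional probability is $O\{(1+|v(\theta)|)^{-q}\}$ for every $q$. The complement of $\mathscr E$ is absorbed in this bound, because $|v|\le C/h$. Jensen's inequality now gives
$$E[\{M(\theta)-M_\kappa(\theta)\}\mathbf 1_{\mathscr X}]\le C\kappa(1+|v(\theta)|)^{-d-1}.$$
Letting $\kappa\to0$ in (5.13), we conclude that
$$h^{-d}\int_\Omega\chi_n\,[M-\mu\,\phi_\theta(v)]\,d\theta=o_p(m_n).\tag{5.14}$$

*Step (iii): From local counts to the total.* By rotational symmetry, every local minimum contributes the same amount, $1+o(1)$, to $h^{-d}\int M\,d\theta$. Taking $\chi_n=1$ shows that $N_n(\Omega)=O_p(m_n)$. If $\chi_n$ varies by $o(1)$ over distances $h$, then (5.14) becomes
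$$\sum_{\text{local minima }\theta}\chi_n(\theta)=h^{-d}\int_\Omega\chi_n(\theta)\,\mu(\theta)\,\phi_\theta\{\beta\nabla S(\theta)\}\,d\theta+o_p(m_n).\tag{5.15}$$
This proves (b).

In case (a), a fixed continuous $\chi_n$ vanishing near the critical set shows that only $o_p(\gamma^{-d})$ minima lie outside any neighbourhood of that set. Next take $\chi_n(\theta)=\chi\{\beta(\theta-\theta_j)\}$, multiplied by a fixed continuous cutoff at $\theta_j$, with $\chi$ bounded and uniformly continuous. This choice is allowed because $\beta h\to0$. Substitute $y=\beta(\theta-\theta_j)$. The main term of (5.15) is then
$$\gamma^{-d}\Big\{\mu(\theta_j)\int_{\theta_j^\perp}\chi(y)\,\phi_{\theta_j}(H_jy)\,dy+o(1)\Big\},$$
which proves (a).

Normality was used only in Step (ii). Since $M\ge M_\kappa$, the lower bounds for general errors follow from (5.13). $\square$

**PROOF OF THEOREM 4.4.** *Step (i): The gradient near $\theta_0$.* For cornered $K$, the bound (5.4) holds for $\ell\le1$. The estimates of the means $EQ$ used no derivatives of $K$. So (5.7) holds at each fixed $\theta$, together with the bound on $DR_n'$. Since $K''$ is a finite measure, the proof of (5.6) remains valid for $\ell\le2$. As $h\ge n^{-2/5}$, this gives
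$$\nabla L_n\prec n^{-1/2},\qquad\nabla^2L_n\prec n^{-1/2}h^{-1}.$$

The function $S^*=S+B_n$ converges to $S$ in $C^2$, and so has a critical point $\theta^*\to\theta_0$. Let $\mathscr B$ be the ball about $\theta^*$ of radius $r=n^\zeta(\omega+n^{-1/2})$. For small fixed $\zeta>0$, both $r/h$ and $r(nh)^{1/2}$ are bounded by negative powers of $n$.

For $\theta\in\mathscr B$, the difference $D\psi_\theta-D\psi_{\theta^*}$ is bounded by $C(1+|\varepsilon_1|)(1+|\varepsilon_2|)$ times
$$\frac rh\,[1+h^{-1}\mathbf 1\{|\theta^*\cdot(x_1-x_2)|\le3h\}]+h^{-1}\mathbf 1\big\{\big||\theta^*\cdot(x_1-x_2)|-h\big|\le Cr\big\}.$$
So (5.1) and (5.2) give $DZ_n(\theta)-DZ_n(\theta^*)\prec(r/h)^{1/2}$. Also $\nabla L_n(\theta)-\nabla L_n(\theta^*)\prec\omega r(nh)^{1/2}$.

Put $V^*=\nabla L_n(\theta^*)+\omega DZ_n(\theta^*)$ and $Q(\theta)=\nabla S^*(\theta)+V^*$. For a sufficiently small $c>0$ and each $\theta\in\mathscr B$, w.o.p.
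$$|\nabla\hat S(\theta)-Q(\theta)|\le\omega n^{-2c},\qquad|V^*|\le n^{-c}r.\tag{5.16}$$

*Step (ii): Points where $d$ creases meet.* Fix $\theta\in\mathscr B$ and $R>1$. Replace the first $2d$ observations by nonrandom ones, with design points in the support of $f$ and errors bounded by $R$, such that
$$\theta\cdot(x_{2i-1}-x_{2i})=h,\qquad1\le i\le d.$$
Let $\Delta_i$ be the projection of $x_{2i-1}-x_{2i}$ on $\theta^\perp$. For almost every such choice, the $\Delta_i$ are linearly independent and almost surely no other crease passes through $\theta$.

We have $K(1+y)=\frac12k_1(|y|-y)+O(y^2)$. Hence, for a small tangent displacement $t$, the change in $\hat S$ is
$$V\cdot t+(nh)^{-2}\sum_{i=1}^dJ_i\,|t\cdot\Delta_i|+o(|t|).\tag{5.17}$$
Here $V$ is the gradient calculated with $K'(\pm1)$ replaced by the average of the one-sided derivatives. Differentiating $\hat S$ with respect to the kernel weight of the $i$th pair shows that w.o.p. $J_i=\bar J_i+o(1)$, where
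$$\bar J_i=-k_1(w_{2i-1}+w_{2i})\,e_{2i-1}e_{2i}/f_\theta(\theta\cdot x_{2i-1}),\qquad e_k=Y_k-g_\theta(\theta\cdot x_k).$$

We keep only choices for which every $\bar J_i>1/R$. Define
$$\mathscr P=\Big\{(nh)^{-2}\sum_iy_i\bar J_i\Delta_i:\ \max_i|y_i|\le1-R^{-1}\Big\}.$$
By (5.17), outside an event of probability $O(n^{-q})$ for every $q$, the point $\theta$ is a strict local minimum whenever $V\in\mathscr P$.

*Step (iii): The density of $V$.* The replacement alters $2d$ summands of $nD\hat S$ by amounts $\prec1$, and $O(nh)$ others by amounts $\prec(nh)^{-1}$, on an event holding w.o.p. So it alters the gradient by at most $n^{\zeta}\omega h^{1/2}$ w.o.p. Taking $\zeta$ and $c$ small enough, (5.16) gives $|V-Q(\theta)|\le2\omega n^{-2c}$ w.o.p., where $Q$ is still calculated from the original sample.

The replacement changes the matrix $\Lambda$ of Lemma 5.1 by $O(h^{1/2})$ in Hilbert–Schmidt norm, because $P$, $D_\xi P$ and $W$ change by $O(1)$ in that norm. Deleting the $2d$ rows and columns whose errors are now fixed has an effect of the same order. Thus (5.10) holds for $V$. Restricted to $\mathscr X$, the law of $V$ therefore has a density $\pi$ with $|\nabla^k\pi|\le C_k\omega^{-d-k}$.

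Put $r_0=\omega n^{-c}$. Let $\Psi$ be a smooth, even, compactly supported function on $\mathbb R^d$, with integral 1 and vanishing moments of orders $1,\dots,k-1$. Write $\Psi_0=r_0^{-d}\Psi(\cdot/r_0)$. By Taylor's formula, $\pi-\pi*\Psi_0=O(\omega^{-d}n^{-ck})$. For large $k$ it follows that
$$\pi(y)=E\Psi_0(V-y)+o(1).$$
Points $y\in\mathscr P$ satisfy $|y|\le\omega n^{-2c}$. So for all of them,
$$\pi(y)\ge\pi^*(\theta):=E\Psi_0\{Q(\theta)\}-Cn^{-c}r_0^{-d}P\{|Q(\theta)|\le Cr_0\}-o(1).$$
The right side does not depend on the inserted observations.

The map $\theta\mapsto Q(\theta)$ is one-to-one on $\mathscr B$, with Jacobian $|\det H|+o(1)$. By (5.16), w.o.p. its image contains the ball of radius $Cr_0$ about zero. A change of variable gives
$$\int_{\mathscr B}\pi^*(\theta)\,d\theta\to1/|\det H|,\qquad\int_{\mathscr B}|\pi^*(\theta)|\,d\theta=O(1).\tag{5.18}$$

*Step (iv): Counting.* Let $\nu_\theta$ be the measure on pairs of observations defined as follows. Take their conditional law given $\theta\cdot x_1=u$ and $\theta\cdot x_2=u-h$, and integrate it against $f_\theta(u)f_\theta(u-h)\,du$.

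Fix $d$ disjoint ordered pairs of indices. By the coarea formula, the expected number of strict local minima in $\mathscr B$ which lie on exactly these $d$ creases is at least
$$\int_{\mathscr B}\int|\det(\Delta_1,\dots,\Delta_d)|\ P(\theta\text{ is a strict local minimum})\ d\nu_\theta^{\otimes d}\,d\theta.$$
The probability refers to the sample with the $d$ pairs inserted. For the choices kept in Step (ii), it is at least
$$(1-R^{-1})^d(nh)^{-2d}\,|\det(\Delta_1,\dots,\Delta_d)|\prod_i(2\bar J_i)\ \pi^*(\theta)-O(n^{-q}).$$

There are $\{1+o(1)\}n^{2d}/d!$ sets of $d$ disjoint ordered pairs, and they give distinct minima. The integrals against $\nu_\theta^{\otimes d}$ converge uniformly on $\mathscr B$, by dominated convergence. Use (5.18), and then let $R\to\infty$. With $\nu$ denoting $\nu_{\theta_0}$ at $h=0$, we obtain
$$\liminf h^{2d}E\{N_n(U)\}\ge\frac1{|\det H|\,d!}\int\det(\Delta_1,\dots,\Delta_d)^2\prod_i(2\bar J_i^+)\ d\nu^{\otimes d}.$$
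By the Cauchy–Binet formula, the integral divided by $d!$ equals
$$\det\int2\bar J_1^+\Delta_1\Delta_1^T\,d\nu=\det\Gamma_{\theta_0}.\qquad\square$$
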